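# MINIMAX RATES FOR NON-PARAMETRIC MARKOV EXPERIMENTS ON A LATTICE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $F$ be an unknown distribution function, and suppose that a trial at level $x$ gives the response 1 with probability $F(x)$ and the response 0 otherwise. The levels are to be chosen sequentially so as to estimate a quantile $\theta$, where $F(\theta-0)\le\alpha\le F(\theta)$. Dixon and Mood [4] and Robbins and Monro [12] choose each level without looking back beyond the preceding trial. A real-valued level can store what has been learned, and the Robbins–Monro method attains the rate $n^{-1/2}$ when $F$ has a positive density at $\theta$. Derman [3] observed that the levels available in practice form a lattice. He gave a non-parametric up-and-down rule for that case, and proved that the most frequent level eventually stays within one step of $\theta$. This leaves open how many trials are needed, and how much of the Robbins–Monro accuracy any rule of this kind can retain on a lattice.

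Later work on such rules has concentrated on the shape of their stationary distributions [5], [6]. The difficulty of rounding a Robbins–Monro recursion is known in dose finding as the discrete barrier [2]. For stochastic gradient descent with constant step and random rounding, a lower bound on the error is proved in [14]. Designs with unrestricted memory are treated by Karp and Kleinberg [10] and by Gretta and Price [7]. We know of no sharp rate for Derman's estimate, and of no bound that measures what all memoryless designs must lose.

In this paper we find the number of trials required, up to constant factors, under a general growth condition on $F$. For example, let the mesh be $h$, let $\theta$ lie in a fixed interval, and let $F$ have a density between fixed positive bounds near $\theta$. With unrestricted memory, locating $\theta$ to within one step takes a number of trials of order $h^{-2}$. If each level is chosen from the preceding level, its response and the trial number, the order is $h^{-11/5}$. If the rule must also be the same at every trial, the order is $h^{-5/2}$, and Derman's procedure attains it. The lower bounds hold even when the estimate uses the complete record of the experiment.

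We take the levels to be the integers, with $x_1=0$, and assume $\frac12\le\alpha<1$. Let $y_t$ be the response at $x_t$. A design is *Markov* if, given the past, $x_{t+1}$ is drawn from a law $Q_t(x_t,y_t;\cdot)$. It is *stationary* if in addition $Q_t$ does not depend on $t$. Jumps of any length are allowed, and the design is called *up-and-down* if $|x_{t+1}-x_t|\le1$. An *estimate* $\theta_n$ is any function of $x_1,y_1,\dots,x_n,y_n,x_{n+1}$. Derman's design is

$$
(1)\qquad x_{t+1}=\begin{cases}x_t-1&\text{with probability } y_t/(2\alpha),\\ x_t+1&\text{otherwise.}\end{cases}
$$

His estimate is the most frequent of $x_1,\dots,x_n$, with ties averaged.

Let $g$ be continuous and non-decreasing on $[1,\infty)$, with $0<g\le(1-\alpha)/2$ and $g(2u)\le Ag(u)$. Let $\mathcal F$ be the class of distribution functions for which $|\theta|\le D$ and

$$
(2)\qquad F(\theta-u)\le\alpha-g(u),\qquad F(\theta+u)\ge\alpha+g(u)\qquad(u\ge1).
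$$

Fix an integer tolerance $\Delta\ge1$. The *risk* of a design and an estimate is $\sup_{F\in\mathcal F}P_F(|\theta_n-\theta|>\Delta)$. Put $\epsilon=g(\Delta)$. We assume throughout that $\Delta\epsilon\log(1/\epsilon)\le1$, which is automatic when $\Delta=1$. Define $r$ and $s$ by

$$
r\,g(r)=1,\qquad s^2g(s)^3=\Delta\epsilon^2 ,
$$

so that $\Delta\le s\le r\le1/\epsilon$. We also assume that $D$ is an integer with $D\ge6r$. Put

$$
n_1=\frac r{\Delta\epsilon^2},\qquad n_2=\frac s{\Delta\epsilon^2}=\frac1{s\,g(s)^3},\qquad n_3=\frac1{\Delta\epsilon^3},\qquad T=D\log D+\sum_{u=1}^D\frac1{g(u)}.
$$

The term $T$ pays for the initial journey towards $\theta$. The letters $c$ and $C$ denote positive constants, not always the same, which depend only on $\alpha$, $A$ and any subscripts shown. Under these assumptions we prove three theorems.

**THEOREM 1.** (a) *If $n\ge CT$, Derman's design and estimate have risk at most $C\exp(-cn/n_1)$.*

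(b) *For every $n$, every stationary design with every estimate has risk at least $\frac14\exp(-Cn/n_1)$.*

**THEOREM 2.** (a) *If $\delta>0$ and $n\ge C_\delta(n_2+T)$, some up-and-down Markov design with some estimate has risk at most $\delta$.*

(b) *If $n\le cn_2$, every Markov design with every estimate has risk at least $\frac15$.*

**THEOREM 3.** *Let the estimate be the last level, $\theta_n=x_{n+1}$, as in the Robbins–Monro method.*

(a) *If $\delta,\kappa>0$, $\Delta\ge C_{\delta,\kappa}\epsilon^{-\kappa}$ and $n\ge C_{\delta,\kappa}(n_3+T)$, some up-and-down Markov design has risk at most $\delta$.*

(b) *If $n\le cn_3$, every Markov design has risk at least $\frac15$.*

The lower bounds permit the design to depend on $n,g,D,\Delta$. The designs of Theorems 2(a) and 3(a) do use $g$, $D$ and $\Delta$, whereas Derman's procedure uses none of them.

The plainest quantitative form of Derman's hypothesis is $g\equiv\epsilon$, $\Delta=1$. With $D=\lceil6/\epsilon\rceil$, the sample size is then of exact order $\epsilon^{-3}$ for stationary designs and $\epsilon^{-5/2}$ for Markov designs. By comparison, the search method of [10] finds $\theta$ to within two steps in $O(\epsilon^{-2}\log(1/\epsilon))$ trials. For a positive density the theorems give the following.

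**COROLLARY.** *Let the levels be the multiples of $h$, and put $b_0=(1-\alpha)/8$. Consider all $F$ with $|\theta|\le1$ which have a density between $b_0$ and $4b_0$ on $[\theta-1,\theta+1]$. For small $h$ and $n\ge h^{-1}\log^3(1/h)$, the least error that can be guaranteed with probability $0.9$ has the following exact order.*

| Design | Estimate | Order of the error |
|---|---|---|
| Markov | any | $\max\{h,\ n^{-1/2}(nh)^{1/12}\}$ |
| stationary | any | $\max\{h,\ n^{-1/2}(nh)^{1/6}\}$ |
| Markov | last level | $n^{-1/2}(nh)^{1/4}$, provided $n\le h^{-3+\kappa}$ for a fixed $\kappa>0$ |

*Derman's procedure attains the second line.*

The numbers $r$ and $s$ have a simple meaning. About $\epsilon^{-2}$ trials must fall within a distance of order $\Delta$ from $\theta$. A stationary design cannot confine itself to fewer than about $r$ levels around $\theta$. A time-dependent design can narrow this to $u$ levels, but needs about $1/(u\,g(u)^3)$ trials to do so. The choice $u=s$ balances the cost of narrowing against the cost of sampling.

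Three of our tools adapt known ideas. Lemma 1 is a likelihood ratio bound of the kind used by Hellman and Cover [9]. Lemma 2 applies to likelihood ratios the mass-moving argument of Paterson, Peres, Thorup, Winkler and Zwick [11]. Lemma 3 is a version of the recursive majority of Braverman, Garg and Zamir [1], who discovered the cube-root threshold for testing a coin with little memory. In [1] and [9] the decision is based on the final state, as in Theorem 3. In Theorems 1 and 2 nothing is forgotten by the estimate, and we must show instead that the design cannot put its trials in the right place.

**2. Five lemmas.** Let $N(i)$ be the number of $t\le n$ with $x_t=i$, and let $N(I)$ be the corresponding number for a set $I$.

Let $w\ge1$ and $0<\gamma\le(1-\alpha)/2$. Call $F$ and $F'$ *$(w,\gamma)$-close* if they agree at all but at most $w$ levels, and both lie within $\gamma$ of $\alpha$ at the exceptional levels. The likelihood ratio of any one response then lies between $e^{-\zeta}$ and $e^{\zeta}$, where $\zeta=4\gamma/(1-\alpha)\le2$.

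**LEMMA 1.** *For a stationary design and $0<\lambda<1$, put $\Gamma_F(x)=\sum_{t\ge1}\lambda^{t-1}P_F(x_t=x)$. If $F$ and $F'$ are $(w,\gamma)$-close, then $\Gamma_{F'}(x)\le e^{2\zeta w}\Gamma_F(x)$ for all $x$.*

*Proof.* Change the response probabilities one level at a time. A change at level $i$ affects only row $i$ of the transition matrix, and multiplies its entries by factors between $e^{-\zeta}$ and $e^\zeta$.

Kill the chain with probability $1-\lambda$ at each step, so that $\Gamma(x)$ is the expected number of visits to $x$. Then $\Gamma(x)=a+pV/K$. Here $a$ is the expected number of visits to $x$ before the first visit to $i$, and $p$ is the probability of visiting $i$. Neither involves row $i$. The number $V$ is the expected number of visits to $x$ from one visit to $i$ until just before the next, and $K>0$ is the probability that there is no next visit.

By conditioning on the first step, $V$ and $K$ are affine functions of row $i$ with non-negative coefficients. Each therefore changes by a factor between $e^{-\zeta}$ and $e^\zeta$, and $\Gamma(x)$ grows by a factor at most $e^{2\zeta}$. The lemma follows.

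**LEMMA 2.** *Let $F$ and $F'$ be $(w,\gamma)$-close, let $\ell\ge C\gamma(nw)^{1/3}$, and let $j\ge0$ be an integer with $j\ell\le1$. For every Markov design, every $t\le n+1$ and every function $f$ with values in $[0,1]$,*

$$
E_{F'}f(x_t)\le(1+j\ell)\,E_Ff(x_t)+2^{-j}.
$$

*Proof.* For probability distributions $\mu,\nu$ on a countable set, put

$$
H(z)=\sum_x(\nu(x)-z\mu(x))_+\qquad(z\ge1).
$$

This function is convex and non-increasing, with values in $[0,1]$, and $\sum f\nu\le z\sum f\mu+H(z)$. We follow $H$ when $\mu$ and $\nu$ are the laws of $x_t$ under $F$ and $F'$. Initially $H=0$.

To pass from $t$ to $t+1$, first replace each level $x$ by the two pairs $(x,y)$. At the levels where $F=F'$ this leaves $H$ unchanged. Treat the exceptional levels one at a time. Splitting such a level changes nothing if $\mu(x)\nu(x)=0$. Otherwise it changes $H$ only on the interval $(a,e^{2\zeta}a)$, where $a=e^{-\zeta}\nu(x)/\mu(x)$, since elsewhere the two new terms have a common sign. Finally apply $Q_t$, which cannot increase $H$.

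We thus obtain a finite sequence of convex functions. At most $nw$ of the steps are *splittings*, which alter the function on one such interval, and the other steps do not increase it. An interval that meets $[1,2]$ has length at most $b=2(e^{2\zeta}-1)\le C\gamma$. Let $M$ be the pointwise maximum of the sequence, and put $L=b(nw)^{1/3}$. We claim that

$$
(3)\qquad\int_z^2M(u)\,du\le L\,M(z)\qquad(1\le z<2).
$$

Fix $z$ and write $v=M(z)$. On $[z,\infty)$ start with the function $G(u)=v(1-(u-z)/L)_+$. At each splitting, replace $G$ by its chord over the part of the corresponding interval that lies in $[z,\infty)$. Then $G$ remains convex and piecewise linear, its values can only rise, and $G(z)=v$ throughout.

We have $H\le G$ at every stage. Indeed, at an endpoint of a chord either the new $H$ equals the old $H$, or the endpoint is $z$ and $H(z)\le v$. Convexity of the new $H$ gives the inequality between the endpoints. Hence $M$ is bounded on $[z,\infty)$ by the final $G$.

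Let $\varphi$ be the increment of $G$ at one splitting. The new derivative is constant along the chord and $\int\varphi'=0$. Therefore $\int G'^2$ decreases by exactly $\int\varphi'^2$, and the sum of these decreases is at most the initial value $v^2/L$. If the chord meets $[z,2]$, then

$$
\int\varphi\le\frac b2\int|\varphi'|\le\frac12\Big(b^3\int\varphi'^2\Big)^{1/2}.
$$

By Schwarz's inequality the total area added over $[z,2]$ is at most $\frac12(nwb^3v^2/L)^{1/2}=vL/2$. The initial area is $vL/2$, so (3) holds.

Since $M$ is non-increasing, (3) gives $M(z+2L)\le M(z)/2$ when $z+2L\le2$. We may assume $\ell\ge2L$. Then $M(1+j\ell)\le2^{-j}$, which proves the lemma.

The next lemma uses the neighbouring levels as a memory.

**LEMMA 3.** *Let $J$ and $w$ be positive integers, $0<\gamma\le1$, and $w\ge C_J\gamma^{-1/J}$. There is an up-and-down Markov design, of fixed duration at most $C_J(\gamma^{-2}+w^{-1}\gamma^{-3})$, which starts at $0$, stays in $[-w,w]$ and ends at $\pm1$. With probability at least $\frac58$ it ends at $-1$ if $F\ge\alpha+\gamma$ on $[-w,w]$, and at $+1$ if $F\le\alpha-\gamma$ on $[-w,w]$.*

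*Proof.* A *move at $x$ of range $b$* is a fixed finite sequence of up-and-down Markov steps with three properties. Started at $x$, it ends at $x\pm1$. Started elsewhere, it ends where it started. It never goes farther than $b$ from its starting point.

Say that the move has *bias* $\beta$ if it ends at $x-1$ with probability at least $(1+\beta)/2$ whenever $F\ge\alpha+\gamma$ on $[x-b,x+b]$, and likewise at $x+1$ whenever $F\le\alpha-\gamma$ there. Moves can be translated. One step of (1) at $x$, with all other levels held still, is a move of duration 1, range 1 and bias $\gamma$.

Given a move of duration $\tau$, range $b$ and bias $\beta$, and an odd integer $K\ge3$, we form a new move at 0 in three phases.

(i) For $K-1$ steps, every level other than 0 goes one step away from 0.

(ii) There follow $K^2$ rounds, numbered from 0. In round $i$ the old move is performed in turn at each $x$ with $|x|<K$ and $x\equiv i\pmod 2$.

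(iii) For $K-1$ steps, every level with $|x|>1$ goes one step towards 0.

A starting level other than 0 is carried out of $(-K,K)$ by (i) and restored by (iii). From 0, phase (ii) produces a walk which takes one step per round and is stopped at $\pm K$. Its final position $S$ is odd, and (iii) carries it to $\operatorname{sgn}S$. The new range is at most $b+K$ and the new duration is at most $3K^3\tau$. If the old move is a single step of (1), each round can be done in one step, and the duration is at most $3K^2$.

We show that the new move has bias $\frac14\min(K\beta,1)$. Suppose $F\ge\alpha+\gamma$ on the range, the other case being symmetric. We may reduce $\beta$ so that $\beta\le1/K$. By a monotone coupling we may assume that every step of the walk is downward with probability exactly $(1+\beta)/2$.

A path of $t$ steps ending at $S$ then has probability $2^{-t}(1-\beta^2)^{t/2}e^{-\lambda S}$, where $\tanh\lambda=\beta$. Writing $E_0$ for the symmetric walk, we get

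$$
P(S<0)-P(S>0)=E_0\big[(1-\beta^2)^{t/2}\sinh(\lambda|S|)\big]\ge\tfrac12\beta\,E_0|S|.
$$

Now $E_0S^2=E_0t$. The left side is at least $K^2P_0(|S|=K)$ and the right side is at least $K^2P_0(|S|<K)$. Hence $E_0S^2\ge K^2/2$ and $E_0|S|\ge K/2$, as required.

Let $K_0$ be the largest odd integer not exceeding $\min(w/(J+2),\,3/\gamma)$. Let $K_1$ be the least odd integer not less than $4(3/(K_0\gamma))^{1/J}$. Apply the construction to a step of (1), once with $K_0$ and then $J$ times with $K_1$. The bias is at least $K_0\gamma/12$ after the first application, and so it is $\frac14$ after the last. The duration is at most

$$
3K_0^2(3K_1^3)^J\le\frac{C_J}{K_0\gamma^3}\le C_J(\gamma^{-2}+w^{-1}\gamma^{-3}).
$$

Finally $K_1\le C_J(1+(w\gamma)^{-1/J})$, which is at most $w/(J+2)$ if the constant in the hypothesis is large enough. The range is then at most $1+K_0+JK_1\le w$, and the lemma follows.

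**LEMMA 4.** *For each $\delta>0$ there is a number $L=L(\delta)\ge1$ with the following property. Let $J$ and $w$ be positive integers with $w\ge C_Jg(w)^{-1/J}$. Then some up-and-down Markov design, of fixed duration at most $C_{J,\delta}(T+w^{-1}g(w)^{-3})$, ends at a level $X$ with $P_F(|X-\theta|>2Lw)\le\delta$ for all $F\in\mathcal F$.*

*Proof.* If $w\ge D$, take $X=0$. Otherwise let $j_0$ be the least integer with $2^{j_0}w\ge D$. We run stages $j=j_0,\dots,1,0$, and write $v=2^jw$ in stage $j$.

A stage consists of a fixed number of *long steps*. A long step from $X$ runs the design of Lemma 3, centred at $X$, with $v$ and $g(v)$ in place of $w$ and $\gamma$. It then continues from $X\pm1$ to $X\pm2v$ by unit steps.

This design is Markov. Each stage starts at a multiple of $4v$, so at the start of a long step the residue of $X$ modulo $4v$ is determined by the time. Until that long step is completed, the current level differs from $X$ by less than $2v$. Hence $X$ can be recovered from the time and the current level.

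Put $Y=|X-\theta|/(2v)$. A long step changes $Y$ by at most 1. If $Y\ge1$, then by (2) and Lemma 3 it reduces $Y$ by 1 with probability at least $\frac58$. With $a=\frac12\log\frac53$, it follows that after $k$ long steps

$$
E(e^{aY_k}\mid Y_0)\le(\sqrt{15}/4)^ke^{aY_0}+C.
$$

Give stage $j$ a number $\lceil CL(j+1)\rceil$ of long steps. If it starts with $Y\le2L(j+2)$, it ends with $Y\le L(j+1)$, except with probability $Ce^{-aL(j+1)}$. This is the starting condition for the next stage, and the first stage starts with $Y\le1$. Choose $L$ so that the exceptional probabilities add up to at most $\delta$.

For the duration, put $\nu=w^{-1}g(w)^{-3}$. Then $v^{-1}g(v)^{-3}\le2^{-j}\nu$. Also $v/g(v)\le2T$, since $v\le2D$. Taking the geometric mean gives $g(v)^{-2}\le2^{-j/2}(\nu+T)$. The total duration is therefore at most

$$
C_{J,\delta}\sum_{j=0}^{j_0}(j+1)\big(2^{-j/2}(\nu+T)+2^jw\big)\le C_{J,\delta}(\nu+T).
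$$

This proves the lemma.

**LEMMA 5.** *Consider the design (1) with $F\in\mathcal F$. Put $b=\lceil\theta\rceil$, $m=n/(32r)$ and $\rho_\ell=(1+g(1)+\dots+g(\ell))^{-1}$.*

(i) *If $n\ge CT$, then $P(N(b)<m)\le\exp(-cn/r^2)$.*

(ii) *For integers $i\ge b$, $\ell\ge1$, and for $0<\eta\le1$,*

$$
P\big(N(i+\ell)\ge(1+\eta)(\rho_\ell N(i)+\eta m)\big)\le2\exp(-m\eta^2/(2\ell)).
$$

*The same statements hold with $b=\lceil\theta\rceil-1$, $i\le b$, and $i-\ell$ in place of $i+\ell$.*

*Proof.* (i) The mean displacement from $x$ is $(\alpha-F(x))/\alpha$. Let $u=|x-b|$. For either choice of $b$, the mean displacement towards $b$ is non-negative when $u\ge1$, and is at least $g(u-1)$ when $u\ge2$. Put $R=\lceil r\rceil$ and

$$
a_u=2(R+1-u)_++\frac1{g(\max(R,u-1))},\qquad\Phi(x)=\sum_{u=1}^{|x-b|}a_u .
$$

The $a_u$ are non-increasing and at most $3R$. We have $a_{u+1}=a_u-2$ for $u\le R$, and $a_ug(u-1)=1$ for $u>R$. Thus the mean increment of $\Phi$ is at most $-1$ at every $x\ne b$. Consequently

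$$
\Phi(x_{t+1})-\Phi(x_1)+t-(3R+1)\,\#\{t'\le t:x_{t'}=b\}
$$

is a supermartingale with increments bounded by $4R$. Since $r^2=r/g(r)\le2T$, we have $\Phi(x_1)\le CT$, and we may assume that this is at most $n/4$. If $N(b)<m$, the supermartingale is at least $n/2$ at time $n$. Azuma's inequality gives (i).

(ii) Let $p$ be the probability, from $i$, of reaching $i+\ell$ before returning to $i$. Let $d$ be the same probability with the two levels interchanged. Reversing paths gives the formula of Harris [8] on which Derman's proof rests:

$$
\frac pd=\prod_{u=1}^{\ell}\frac{P(i+u-1\to i+u)}{P(i+u\to i+u-1)}\le\prod_{u=1}^\ell\frac1{1+g(u)}\le\rho_\ell .
$$

Comparison with the symmetric walk gives $d\ge1/(2\ell)$.

Let $\varphi(x)$ be the probability of hitting $i+\ell$ before $i$ from $x$, so that $\varphi(i)=0$ and $\varphi(i+\ell)=1$. The function $1+\eta\varphi$ lies in $[1,2]$ and is harmonic away from these two levels. One step multiplies its expectation by at most $e^{\eta d\rho_\ell}$ at $i$, and by at most $e^{-\eta d/(1+\eta)}$ at $i+\ell$. Hence

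$$
E\exp\Big\{\eta d\Big(\frac{N(i+\ell)}{1+\eta}-\rho_\ell N(i)\Big)\Big\}\le2,
$$

and (ii) follows from Markov's inequality. The argument below $\theta$ is the mirror image, and the lemma is established.

**3. Application of the lemmas.** We begin with a family of distribution functions that serves for all three lower bounds. For $u\ge1$ put

$$
G(u)=\min\{1,\ \alpha+g(u)+(u-4D)_+\},\qquad G(-u)=\max\{0,\ \alpha-g(u)-(u-4D)_+\},
$$

and let $G$ be linear on $[-1,1]$. Let $k\ge0$ be an integer with $2^k\Delta\le r$, and put $R_i=12\cdot2^{k-i}\Delta$.

To each word $\sigma$ in the signs $+,-$, of length $i\le k+1$, we attach a point $\theta_\sigma$, the interval $I_\sigma=(\theta_\sigma-R_i,\theta_\sigma+R_i)$, and a continuous increasing function $\psi_\sigma$. For the empty word, $\theta_\emptyset=0$ and $\psi_\emptyset(x)=2x$. If $\sigma$ has length $i$, put $\theta_{\sigma\pm}=\theta_\sigma\pm R_i/4$. Let $\psi_{\sigma\pm}$ equal $\psi_\sigma$ outside $I_\sigma$, equal $2(x-\theta_{\sigma\pm})$ on $I_{\sigma\pm}$, and be linear on the two remaining pieces.

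The slopes on those pieces are $\frac43$ and $4$, so all slopes of $\psi_\sigma$ lie in $[1,4]$. Also $|\theta_\sigma|<R_0/2\le D$. Hence $F_\sigma=G\circ\psi_\sigma$ belongs to $\mathcal F$ and has quantile $\theta_\sigma$. If $\sigma$ has length $i\le k$ and $\tau$ extends $\sigma$, then $|\psi_\tau|\le2R_i\le4D$ on $I_\sigma$. Therefore

$$
(4)\qquad F_\sigma\text{ and }F_\tau\text{ agree outside }I_\sigma\text{ and are }(2R_i,\,g(2R_i))\text{-close}.
$$

Call the $2^k$ words of length $k$ *leaves*. Their centres are at least $12\Delta$ apart, so each level lies in the intervals of at most two leaves.

Let $\sigma$ be a leaf. The quantiles of $F_\sigma$ and $F_{\sigma+}$ are $3\Delta$ apart. By (4) and the chain rule, the Kullback–Leibler divergence between the corresponding laws of the complete record is at most $C\epsilon^2E_\sigma N(I_\sigma)$. Two laws with divergence $K$ satisfy $P(B)+P'(B^c)\ge\frac12e^{-K}$ for every event $B$ [13, Lemma 2.6]. Thus, for every design, every estimate and every leaf,

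$$
(5)\qquad\text{risk}\ \ge\ \tfrac14\exp\{-C\epsilon^2E_\sigma N(I_\sigma)\}.
$$

*Proof of Theorem* 1(b). Take $k=\lfloor\log_2(r/\Delta)\rfloor$, so that $R_0\,g(2R_0)\le C$. Take $\lambda=n/(n+1)$ in Lemma 1. By (4), $\Gamma_{F_\sigma}\le C\,\Gamma_{F_\emptyset}$ for every leaf. Moreover $\lambda^{t-1}\ge1/e$ for $t\le n$, and $\Gamma_{F_\emptyset}$ has total mass $n+1$. Summing over the leaves gives $\sum_\sigma E_\sigma N(I_\sigma)\le Cn$. Some leaf therefore has $E_\sigma N(I_\sigma)\le Cn\Delta/r$, and (5) gives the result.

*Proof of Theorem* 2(b). Take $k=\lfloor\log_2(s/\Delta)\rfloor$. We descend from the empty word to a leaf, changing $F$ on a shorter interval at each step. By (4), Lemma 2 applies to a word of length $i$ and either of its children with

$$
\ell_i=C\,2^{-i/3}\big(n\,s\,g(s)^3\big)^{1/3}=C\,2^{-i/3}(n/n_2)^{1/3}.
$$

If $n/n_2$ is small enough, then $\sum_i(2i+2)\ell_i\le1$.

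For a word $\tau$ of length $i\le k$, let $f_\tau$ be half the sum of the indicators of $I_\sigma$ over the leaves $\sigma$ that extend $\tau$. Then $0\le f_\tau\le1$, and $f_\tau=f_{\tau+}+f_{\tau-}$ if $i<k$. Put

$$
q(\tau)=\frac{2^i}n\sum_{t\le n}E_\tau f_\tau(x_t).
$$

If $i<k$, choose the child $\tau'$ for which $\sum_{t\le n}E_\tau f_{\tau'}(x_t)$ is smaller. Lemma 2, with $j=2i+2$, gives

$$
q(\tau')\le\big(1+(2i+2)\ell_i\big)\,q(\tau)+2^{-i-1}.
$$

Since $q(\emptyset)\le1$, we arrive at a leaf with $q(\sigma)\le2e$. For this leaf,

$$
E_\sigma N(I_\sigma)\le4e\,n2^{-k}\le Cn\Delta/s .
$$

By (5) the risk is at least $\frac14\exp(-Cn/n_2)$. This is at least $\frac15$ when $n/n_2$ is small enough.

*Proof of Theorem* 3(b). Take $k=0$. By (4), Lemma 2 applies to $F_\emptyset$ and $F_+$ with $\ell=C(n/n_3)^{1/3}$, which we may assume to be at most $\frac12$. Let $f$ be the indicator of $|x|>\Delta$, and let $j=2$. If the risk is $p$, then $1-p\le2p+\frac14$. Hence $p\ge\frac14$.

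For the upper bounds we use the following consequence of $g(2u)\le Ag(u)$:

$$
(6)\qquad g(1)+\dots+g(\ell)\ge\frac{\ell\,g(\ell)}{2A}\ge\frac{\ell\epsilon}{2A^2}\qquad(\ell\ge\Delta/2).
$$

*Proof of Theorem* 1(a). Put $\Lambda=n/n_1$. We may assume that $\Lambda$ exceeds a large constant. Let $b=\lceil\theta\rceil$ and $m$ be as in Lemma 5, so that $m\Delta\epsilon^2=\Lambda/32$. We show that, except with probability $Ce^{-c\Lambda}$,

$$
(7)\qquad N(b+j)<N(b)\qquad\text{for all } j\ge\Delta .
$$

Together with its mirror image, (7) places every most frequent level in $[b-\Delta,\,b+\Delta-1]$, and hence within $\Delta$ of $\theta$.

Since $n_1\ge r^2$, Lemma 5(i) allows us to work on the event $N(b)\ge m$. By (6) there is a constant $c_0>0$ such that

$$
(8)\qquad e^{7\eta}(\rho_\ell+7\eta)<1\qquad\text{if }\ \Delta/2\le\ell\le2/\epsilon\ \text{ and }\ \eta=c_0\ell\epsilon .
$$

We refer to a pair $(i,i+\ell)$, with a value of $\eta$, as a *link*. The link *fails* if the event in Lemma 5(ii) occurs.

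First let $\Delta\le j\le1/\epsilon$. Let $B$ be the power of 2 with $B\le j<2B$, and put $\eta=c_0B\epsilon$. The binary expansion of $j$ joins $b$ to $b+j$ by a link of length $B$, followed by at most one link of each length $2^{-q}B$, $q\ge1$. Give a link of length $2^{-q}B$ the value $\eta_q=2^{-q/4}\eta$, so that $\sum_{q\ge0}\eta_q\le7\eta$. If none of these links fails, then by (8)

$$
N(b+j)\le e^{7\eta}\big(\rho_BN(b)+7\eta m\big)<N(b).
$$

For given $B$ and $q$ at most $2^q$ links are used. The probability that some link fails is therefore at most

$$
\sum_{B>\Delta/2}\ \sum_{q\ge0}2^{q+1}\exp(-c\,2^{q/2}\Lambda B/\Delta)\le Ce^{-c\Lambda},
$$

where $B$ runs over the powers of 2.

Now put $B=\lfloor1/\epsilon\rfloor$ and let $j\ge B$. Link $b+j$ to $b$ if $j<2B$, and to $b+j-B$ otherwise. The length $\ell$ of this link lies in $[B,2B)$, and we give it the value $c_0\ell\epsilon$. If none of these links fails, (8) and induction give $N(b+j)<N(b)$. Only $j\le2n$ need be considered, since higher levels are never visited. The probability of a failure is thus at most $4ne^{-cm\epsilon}$.

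Here $n\le\Lambda\epsilon^{-3}$, and our standing assumption gives $m\epsilon=\Lambda/(32\Delta\epsilon)\ge(\Lambda/32)\log(1/\epsilon)$. Since $\Lambda$ is large, this probability too is at most $Ce^{-c\Lambda}$. This proves (7).

*Proof of Theorem* 2(a). With $a=\log_2A$ we have $g(s)\le As^a\epsilon$. Hence $s^2g(s)=\Delta\epsilon^2/g(s)^2\ge A^{-2}s^{-2a}$. With $J=\lceil2+2a\rceil$ this gives $1/g(s)\le A^2s^J$, so Lemma 4 applies with $w=\lceil Cs\rceil$. Use it with $\delta/2$ in place of $\delta$. After at most $C_\delta(n_2+T)$ trials we reach a level $X$ with $|X-\theta|\le2Lw$, except with probability $\delta/2$. We condition on such a value of $X$.

Put $W=\lceil2Lw\rceil+1$ and $m'=\lceil K/(\Delta\epsilon^2)\rceil$, where $K\ge1$ is to be chosen. Go down $W$ steps, and then go up through $X-W,\dots,X+W$, making $m'$ trials at each level. Each displacement in this sweep is a function of the time alone, so the design is still Markov. The sweep takes at most $C_\delta Kn_2$ trials. Afterwards the level is held still.

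Let $Z_x$ be the sum of $y-\alpha$ over the $m'$ trials at $x$. Let $\theta_n$ be a level of the sweep that minimizes

$$
V(i)=\sum_{X-W\le x<i}Z_x+\tfrac12Z_i .
$$

Both $b=\lceil\theta\rceil$ and $b-1$ belong to the sweep. If $\theta_n>\theta+\Delta$, then $V(b+j)\le V(b)$ for some $j\ge\Delta$. Now $V(b+j)-V(b)$ is the average of $S_{j-1}$ and $S_j$, where $S_j=\frac12Z_b+Z_{b+1}+\dots+Z_{b+j}$. By (2) and (6), its expectation is at least $cm'j\epsilon$.

If $2^q\Delta\le j<2^{q+1}\Delta$, it follows that $S_i-ES_i\le-cm'2^q\Delta\epsilon$ for some $i<2^{q+1}\Delta$. By Hoeffding's maximal inequality this has probability at most $\exp(-c2^qK)$. The case $\theta_n<\theta-\Delta$ is symmetric, with $b-1$ in place of $b$. Summing over $q\ge0$ and choosing $K$ large makes the total at most $\delta/2$.

*Proof of Theorem* 3(a). Take $J=\lceil1/\kappa\rceil$ and $w=\lfloor\Delta/(2L)\rfloor$, with $L$ as in Lemma 4. Then $w\ge c_\delta\Delta$ and $g(w)\ge c_\delta\epsilon$. The hypothesis on $\Delta$ allows Lemma 4 to be applied, and the duration is at most $C_{\delta,\kappa}(n_3+T)$. Afterwards the level is held still.

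*Proof of the Corollary.* Measure levels in units of $h$, and take $D=\lceil1/h\rceil$ and $A=2$. The class of the corollary is contained in $\mathcal F$ for $g(u)=b_0\min(hu,1)$, and we use this $g$ for the upper bounds. For the lower bounds we use $g(u)=b_0\min(hu,4)$. Since the slopes of $\psi_\sigma$ lie in $[1,4]$, the functions $F_\sigma$ then belong to the class of the corollary.

Write $z=h\Delta$ for the tolerance in the original units. For both choices of $g$,

$$
r\asymp h^{-1/2},\quad n_1\asymp h^{1/2}z^{-3},\quad n_2\asymp h^{1/5}z^{-12/5},\quad n_3\asymp hz^{-4},\quad T\asymp h^{-1}\log(1/h).
$$

Solving $n_i=n$ for $z$ gives the three powers in the table. All entries of the table are $O(h^{1/2}\log^{-3/4}(1/h))$. For small $h$, therefore, the standing assumptions hold when $z$ is any fixed multiple of an entry. Also $T=o(n)$. In the third line, the restriction $n\le h^{-3+\kappa}$ gives $\Delta\ge ch^{-\kappa/4}$, so Theorem 3(a) applies with $\kappa/5$ in place of $\kappa$.

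It remains to see that no estimate can guarantee an error of smaller order than $h$. In the original units, let $F$ rise from $\alpha-b_0h$ to $\alpha+b_0h$ on $[0,h]$. With a density between $b_0$ and $4b_0$, it can cross $\alpha$ either at $h/2$ or at $h/4$, while its values on the lattice remain the same. This completes the proof.
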